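# Optimal Convex Pruning of Random Features: Effective Width and the Reverse Huber Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy a random features (RF) network must lose when a convex regularizer switches off a given fraction of its neurons. We consider least squares in the proportional regime, with labels that do not depend on the random weights. Under mild growth conditions, every convex regularizer, separable or not, has the same asymptotic training and generalization errors as ridge regression on a fraction $\kappa$ of the neurons, chosen without looking at the data. In particular, none of them improves on ridge. We then find the largest $\kappa$ compatible with a prescribed number of active neurons, which gives the exact trade-off between size and generalization error. The optimum is attained by the reverse Huber penalty. The elastic net is strictly suboptimal whenever both of its terms are present, and for very sparse, overparameterized networks it keeps twice as many neurons as necessary.

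## 1 Introduction

An RF model [2] is a two-layer network whose hidden weights are drawn at random and frozen. When sample size, width and input dimension grow proportionally, its errors can often be computed exactly. Bosch, Panahi, Özçelikkale and Dubhashi [1] obtained scalar formulas for separable strongly convex regularizers and for the $\ell_1$ norm. They also proposed reading the elastic net as a compression method, since each vanishing coefficient removes a neuron.

This raises a question: *among all convex regularizers that keep a given number of neurons, which one generalizes best?* In [1] the labels are produced by the student's own hidden layer, so a sparse penalty can profit from a sparse teacher. We study the case where the hidden layer is drawn independently of the task. No neuron is then correct in advance, and a regularizer can only keep those that happen to be useful.

**Contributions:** We first show that, once the amount of shrinkage is fixed, a convex regularizer affects the errors through a single number, its *effective width*. For the LASSO and the elastic net this is an explicit function of the fraction of active neurons, the same for all data and activations covered by our assumptions. We then maximize the effective width under a sparsity constraint, over regularizers that need not be separable, smooth or strongly convex. The elastic net has slope $\lambda+\mu|\theta_j|$; the optimal penalty has slope $\max(\lambda,\mu|\theta_j|)$. All results concern the actual nonlinear features and count exact zeros.

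## 2 Related Works

RF ridge regression is well understood [3, 4, 5]. Jacot et al. [6] showed for Gaussian features that it behaves like kernel ridge regression with a larger ridge and added variance. For ridge, our formula reduces to this known picture. Gaussian equivalence for more general problems was proved in [7], for smooth separable strongly convex penalties, and in [8], under a delocalization condition on the parameters. Scalar formulas for non-quadratic penalties appear in [1, 9], with labels generated by the same features. Celentano, Misiakiewicz and Montanari [10] treat $\ell_p$ penalties by conditioning on the data, as we do, but at widths polynomially larger than the sample size. Chang et al. [11] analyze pruning after training. To our knowledge, neither the effective width nor the optimal trade-off has been identified before.

Designing a penalty through its proximal map is an established method for linear models with independent Gaussian entries [12, 13]. The reverse Huber penalty is due to Owen [14], and it is the convex relaxation of $\ell_0+\ell_2^2$ [15]. The related $k$-support norm is within a factor $\sqrt2$ of an elastic net norm, which improves sample complexity bounds by at most a factor two [16]. Those results concern tightness of a relaxation, whereas ours concerns exact generalization error.

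Our proof combines Gordon's inequality [17, 18] with Stein kernel comparisons, developed for maxima in [19] and for min-max statistics in [20]. The separate treatment of large coordinates follows [21], and the variational existence argument follows [22].

## 3 Random Features Model

Let $(z_i,y_i)_{i\le n}$ be i.i.d. samples in $\mathbb R^d\times\mathbb R$, and let $Z$ have rows $z_i$. Let $W$ have i.i.d. rows $w_1,\dots,w_m\sim\mathcal N(0,I_d)$, independent of the data. Write $\sigma_z(w)=\sigma(w^Tz/\sqrt d)$ and $X_{ij}=\sigma_{z_i}(w_j)$. The network is $f(z;\theta)=m^{-1/2}\sum_j\theta_j\sigma_z(w_j)$, and $\hat\theta$ denotes any measurable choice of minimizer of

$$F(\theta)=\frac1{2m}\Big\|y-\frac{X\theta}{\sqrt m}\Big\|^2+\frac1m r(\theta).\tag{1}$$

Its errors are

$$\mathcal E_{train}=\frac1n\Big\|y-\frac{X\hat\theta}{\sqrt m}\Big\|^2,\qquad \mathcal E_{gen}=\mathbb E_{new}\big(y_{new}-f(z_{new};\hat\theta)\big)^2 .$$

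The elastic net and the reverse Huber penalty are

$$r_{EN}(\theta)=\sum_j\int_0^{|\theta_j|}(\lambda+\mu x)\,dx,\qquad r_{RH}(\theta)=\sum_j\int_0^{|\theta_j|}\max(\lambda,\mu x)\,dx.$$

Both equal the LASSO penalty when $\mu=0$.

All objects may depend on $m$, except for the positive constants $c,C$, which may change between occurrences. We write $U\simeq U'$ if $U-U'\to0$ in probability, and "w.h.p." for probability tending to one. Throughout, $G\sim\mathcal N(0,1)$ has density $\phi$ and tail function $Q$, and $g\sim\mathcal N(0,I_m)$.

## 4 Main Results

### 4.1 Overview of Main Results

Let $k(z,z')=\mathbb E_w[\sigma_z\sigma_{z'}]$ and $K=(k(z_i,z_j))_{i,j\le n}$. Kernel ridge regression with ridge $\nu>0$ predicts $\pi(z)^Ty$, where $\pi(z)=(K+\nu)^{-1}(k(z,z_i))_{i\le n}$. Define

$$R(\nu)=\mathbb E_{new}\big(y_{new}-\pi(z_{new})^Ty\big)^2,\qquad V(\nu)=\mathbb E_{z}\mathbb E_w\Big(\sigma_z-\sum_i\pi_i(z)\sigma_{z_i}\Big)^2 .$$

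These are its generalization errors on the true task and on the task of learning one random neuron. They depend on the training set, but not on $W$ or $r$. We also need four deterministic functions of $\nu$:

$$\begin{aligned}Y&=\tfrac1m\mathbb E\,y^T(K+\nu)^{-1}y, & p&=\tfrac1m\mathbb E\operatorname{tr}K(K+\nu)^{-1},\\ N&=\tfrac1m\mathbb E\,y^TK(K+\nu)^{-2}y, & q&=\tfrac1m\mathbb E\operatorname{tr}K^2(K+\nu)^{-2}.\end{aligned}$$

Given $\nu,\tau>0$, put

$$\theta_0=\arg\min_\theta\Big\{r(\theta)+\frac{\nu p}2\|\theta-\tau g\|^2\Big\},\qquad a^2=\frac{\mathbb E\|\theta_0\|^2}m,\qquad b=\frac{\mathbb E\,g^T\theta_0}m,\qquad\kappa=\frac{b^2}{a^2}.$$

We choose $(\nu,\tau)$ to solve

$$b=\tau p,\qquad b^2=N+a^2q.\tag{2}$$

We call $\nu$ the *effective ridge* and $\kappa m$ the *effective width*. Thus $\kappa$ is the squared correlation between a Gaussian vector and its image under the proximal map. The second equation says $a^2=N/(\kappa-q)$. Finally, let

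$$\mathcal R(\nu,\kappa)=R(\nu)+\frac{N(\nu)V(\nu)}{\kappa-q(\nu)}.\tag{3}$$

**Theorem 1 (informal).** *A convex regularizer has generalization error $\mathcal R(\nu,\kappa)$, as does a ridge network with $\kappa m$ neurons. For a given effective ridge and number of active neurons, the reverse Huber penalty has the largest $\kappa$, and hence the smallest error.*

**Discussion of Main Result:** The first term of (3) is the error of the infinitely wide network, and the second is the price of finite width. Keeping $sm$ neurons at random gives $\kappa=s$. A sparse regularizer does better because it selects its neurons, and $\kappa/s$ measures what that selection is worth.

### 4.2 Assumptions

- **A1** The function $r:\mathbb R^m\to[0,\infty]$ is deterministic, closed and convex. It satisfies $r(\theta)\le C\|\theta\|_1$ on $[0,c]^m$, and $r(\theta)\ge m\,\omega(\|\theta\|_1/m)$ everywhere, for a fixed convex $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$.
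- **A2** The ratios $n/m$ and $d/m$ lie in $[c,C]$.
- **A3** We have $z_i\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma\ge cd$. The labels satisfy $\mathbb Ey_i^4\le C$ and $\operatorname{Var}(y_i\mid z_i)\ge c$.
- **A4** The activation is odd, not identically zero, and has bounded first and second derivatives.

Assumptions A2–A4 are in force throughout. No form is imposed on the target function. A1 covers $\ell_p^p$ penalties with $p\ge1$, $r_{EN}$, $r_{RH}$, the fused LASSO, SLOPE with weights in $[c,C]$, and the group LASSO with bounded groups. Box and nonnegativity constraints may be added.

We call a deterministic closed convex $r\ge r(0)=0$ *admissible* if (2) has a solution with $\nu,\tau\in[c,C]$, and we then fix such a solution. A1 is used only through the next lemma, proved in Appendix B.

**Lemma 1.** *Every regularizer satisfying A1 is admissible.*

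Appendix B also shows that $N,p,q,p-q$, and w.h.p. $V$, are bounded above and below by positive constants whenever $\nu$ is.

### 4.3 Asymptotic Learning Curves

**Theorem 2.** *Let $r$ be admissible. Then $F$ has a minimizer w.h.p., and the following hold.*

1. *We have*
$$\frac{\|\hat\theta\|^2}m\simeq a^2=\frac N{\kappa-q},\qquad \mathcal E_{train}\simeq\frac{m\nu}n\big(Y-(\kappa-p)a^2\big),\qquad\mathcal E_{gen}\simeq\mathcal R(\nu,\kappa).$$
2. *If $\mathcal B\subset\mathbb R^m$ is deterministic and closed, and $\mathbb P(\hat\theta\in\mathcal B)\ge c$, then $\mathbb E\operatorname{dist}(\theta_0,\mathcal B)^2=o(m)$.*

#### 4.3.1 Proof Sketch of Theorem 2

Given the data, the columns of $X$ are i.i.d. with covariance $K$. We replace them by Gaussian columns and apply Gordon's inequality. The resulting loss depends on $\theta$ only through $\|\theta\|$ and $g^T\theta$, and its curvature in these two quantities substitutes for strong convexity of $r$. Appendices A–C give the full proof.

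### 4.4 Effective Width

**Theorem 3.** *Let $r$ be admissible. Then $p\le\kappa\le1$. For $\kappa'\in[p,1]$ with $\kappa'm$ an integer, consider (1) restricted to the first $\kappa'm$ neurons, with the ridge penalty $\frac12\nu(\kappa'-p)\|\theta\|^2$.*

1. *For $\kappa'=\lceil\kappa m\rceil/m$, this network has asymptotically the same weight norm, training error and generalization error as the one trained with $r$.*
2. *For $\kappa'=1$, it is at least as accurate:*
$$\mathcal E_{gen}(r)-\mathcal E_{gen}(\mathrm{ridge})\simeq\frac{NV\,(1-\kappa)}{(\kappa-q)(1-q)}\ge0 .$$

*Proof.* Cauchy–Schwarz gives $\kappa\le1$. The proximal map is firmly nonexpansive and fixes $0$, so $\|\theta_0\|^2\le\tau g^T\theta_0$. Hence $a^2\le\tau b=b^2/p$, that is, $\kappa\ge p$.

Regard the restricted ridge penalty as a convex function equal to $+\infty$ off a coordinate subspace. At $(\nu,\tau')$, its vector $\theta_0$ equals $(p/\kappa')\tau'g$ on the first $\kappa'm$ coordinates. So the first equation of (2) holds, and the squared correlation is $\kappa'$. The second equation holds when $(\tau'p)^2=\kappa'N/(\kappa'-q)$. Since $\kappa'-q\ge p-q\ge c$, this penalty is admissible. Now apply Theorem 2 to both problems. ∎

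### 4.5 Optimal Pruning

Let $0<p\le s<1$, and define $\alpha$ by $2Q(\alpha)=s$. For $\gamma\in(0,1]$ put

$$\eta_{\alpha,\gamma}(x)=\operatorname{sign}(x)\min\{(|x|-\alpha)_+,\ \gamma|x|\}.$$

As $\gamma$ increases, $\mathbb E\,G\eta_{\alpha,\gamma}(G)$ increases strictly and continuously from $0$ to $s$. Choose $\gamma$ so that it equals $p$, and define the continuous function

$$\kappa_*(s,p)=\frac{p^2}{\mathbb E\,\eta_{\alpha,\gamma}(G)^2}.$$

**Theorem 4.** *Let $s\in[c,1-c]$.*

1. *Let $r$ be any admissible regularizer with $\mathbb P(\|\hat\theta\|_0\le sm)\ge c$. Then $p\le s+o(1)$, and for every $\varepsilon>0$, w.h.p.,*
$$\mathcal E_{gen}\ge\mathcal R\big(\nu,\kappa_*(\max(s,p),p)\big)-\varepsilon .$$
2. *Conversely, let $\nu\in[c,C]$ satisfy $p(\nu)\le s$, and write $\kappa_*=\kappa_*(s,p)$. The reverse Huber penalty with*
$$\lambda=\nu\alpha\sqrt{\frac{\kappa_*N}{\kappa_*-q}},\qquad\mu=\nu p\Big(\frac1\gamma-1\Big)$$
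*satisfies $\|\hat\theta\|_0/m\simeq s$ and $\mathcal E_{gen}\simeq\mathcal R(\nu,\kappa_*)$.*

Thus every admissible regularizer is matched or beaten by a reverse Huber penalty, in size and accuracy simultaneously. Finding the best regularizer of a given size reduces to minimizing $\mathcal R(\nu,\kappa_*(s,p(\nu)))$ over the single variable $\nu$.

#### 4.5.1 Proof Sketch of Theorem 4

Each coordinate of a proximal map is nondecreasing and 1-Lipschitz in its own argument, even when $r$ is not separable. It therefore cannot jump away from zero as hard thresholding does. The best it can do is to rise with slope one until it meets a linear function. A concavity argument shows that unequal or asymmetric thresholds do not help. Appendix D gives the full proof.

## 5 Elastic Net Regularization

With $2Q(\alpha)=s$, define

$$\kappa_1(s)=\frac{s^2}{(1+\alpha^2)s-2\alpha\phi(\alpha)},\qquad\kappa_0(s)=s+2\alpha\phi(\alpha).$$

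These are the squared correlations of soft and hard thresholding. We show in Appendix D that $\kappa_*(s,p)$ decreases strictly from $\kappa_0(s)$ to $\kappa_1(s)$ as $p$ goes from $0$ to $s$. We also show that, for fixed $x\in(0,1]$ and $s\to0$,

$$\kappa_*(s,xs)\sim H(x)\,s\log\frac1s,\qquad H(x)=\frac{x^2}{x+(1-x)\log(1-x)}.\tag{4}$$

Here $H(1)=1$ and $H(0+)=2$.

**Theorem 5.** *Consider $r_{EN}$ with $\lambda\in[c,C]$ and $\mu\in[0,C]$, and let $s=2Q(\lambda/(\nu b))$.*

1. *We have $\|\hat\theta\|_0/m\simeq s$ and $\kappa=\kappa_1(s)$.*
2. *If $\mu\ge c$, some reverse Huber penalty keeps the same fraction $s$ and, w.h.p., has generalization error smaller by a positive constant.*
3. *For every $\varepsilon\in(0,\frac12)$ there is $\delta>0$, depending only on $\varepsilon$, with the following property. If $s\le\delta$ and $n\le\delta sm$, some reverse Huber penalty keeps a fraction $(\frac12+\varepsilon)s$ and has asymptotically no larger generalization error.*

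The LASSO has $p=s$, so it is optimal at its own effective ridge. However, it cannot produce a fraction $s>n/m$. Evaluating the formulas gives the following values.

| Active fraction $s$ | Elastic net: $\kappa_1(s)$ | Reverse Huber as $p\to0$: $\kappa_0(s)$ |
|---|---|---|
| 0.50 | 0.837 | 0.929 |
| 0.10 | 0.320 | 0.439 |
| 0.01 | 0.054 | 0.084 |

For example, an elastic net that keeps 10% of the neurons predicts as well as ridge regression on a random 32% of them.

## 6 Conclusion

When the hidden layer is independent of the task, a convex regularizer acts as ridge regression in a narrower network. Ridge is therefore the most accurate choice, and the reverse Huber penalty is the most accurate choice of a given size. Our proof uses the square loss to handle coefficient vectors with a few large entries, so other losses need a further argument. The best error achievable by non-convex pruning also remains open.

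## Appendix A: A Min Max Theorem for Random Features

Add $n$ independent test samples, and mark with a bar the objects built from all $2n$ samples. Let $D$ be the projection of $\mathbb R^{2n}$ onto the training coordinates. For a sufficiently large constant $C_1$, put

$$e(\theta)=\bar y-\bar X\theta/\sqrt m,\qquad\Omega=\{e\in\mathbb R^{2n}:\|e\|\le C_1\sqrt m,\ \|e\|_\infty\le m^{0.3}\}.$$

In this appendix the data are fixed, with $\|\bar Z\|\le C\sqrt d$ and $\|\bar y\|\le C\sqrt m$, as holds w.h.p. Each column of $\bar X$ is then a $C$-Lipschitz function of $w_j$, and is centered because $\sigma$ is odd. By Gaussian concentration and a net argument, $\|\bar K\|\le C$, and $\|\bar X\|\le C\sqrt m$ both in expectation and w.h.p.

We use two tools. The first is Gordon's inequality [17, 18]. For finite families of vectors $u_i,v_j$, numbers $c_{ij}$, and an independent standard Gaussian matrix $\mathbf G$, scalar $g_0$ and vectors $g,h$,

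$$\mathbb E\min_i\max_j\big(v_j^T\mathbf Gu_i+g_0\|u_i\|\|v_j\|+c_{ij}\big)\ge\mathbb E\min_i\max_j\big(\|u_i\|h^Tv_j+\|v_j\|g^Tu_i+c_{ij}\big).\tag{5}$$

For the second, let $\zeta=(\zeta_i)$ be centered Lipschitz functions of $W$, and let $\tilde\zeta$ be an independent centered Gaussian vector with the same covariance. With $W'$ an independent copy of $W$, set

$$\Gamma_{ii'}=\int_0^1\nabla\zeta_{i'}(W)^T\,\mathbb E_{W'}\nabla\zeta_i\big(tW+\sqrt{1-t^2}\,W'\big)\,dt .$$

The Gaussian covariance identity gives $\mathbb E\zeta_if(\zeta)=\sum_{i'}\mathbb E\,\Gamma_{ii'}\partial_{i'}f(\zeta)$, and in particular $\mathbb E\Gamma=\operatorname{Cov}\zeta$. Differentiating along $\sqrt t\,\zeta+\sqrt{1-t}\,\tilde\zeta$ yields

$$|\mathbb Ef(\zeta)-\mathbb Ef(\tilde\zeta)|\le\frac12\Big(\sup\sum_{i,i'}|\partial_i\partial_{i'}f|\Big)\,\mathbb E\max_{i,i'}|\Gamma_{ii'}-\mathbb E\Gamma_{ii'}|.\tag{6}$$

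**Lemma 2.** *Fix $J\subset[m]$, and write $\theta=\theta_J+u$, where $\theta_J$ is supported on $J$ and $u$ off $J$. Let $\mathcal X$ be a compact set of pairs $(\theta,e)$ with $\|\theta\|,\|e\|\le C\sqrt m$ and $\|u\|_\infty\le2m^{0.1}$. Let $\Lambda\subset3\Omega$ be compact, let $\chi$ be $C\sqrt m$-Lipschitz, and let $\rho\ge0$ be lower semicontinuous and finite somewhere on $\mathcal X$. Put $\xi(\theta)=(\bar X\theta_J+\|u\|\bar K^{1/2}h)/\sqrt m$ and*

$$\begin{aligned}M&=\min_{\mathcal X}\max_{v\in\Lambda}\big\{-v^T\bar X\theta/\sqrt m+\chi(e,v)+\rho(\theta)\big\},\\ M'&=\min_{\mathcal X}\max_{v\in\Lambda}\big\{-v^T\xi(\theta)-\|\bar K^{1/2}v\|\,g^Tu/\sqrt m+\chi(e,v)+\rho(\theta)\big\}.\end{aligned}$$

*Then $\mathbb EM\ge\mathbb EM'-o(m)$, uniformly over these choices. If the sets are convex and $\chi+\rho$ is convex-concave, then also $\mathbb EM\le\mathbb EM'+o(m)$. Moreover, $\mathbb P(|M-\mathbb EM|>\varepsilon m)\le2e^{-c\varepsilon^2m}$.*

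*Proof.* The last claim holds because $M$ is $C\sqrt m$-Lipschitz in $W$.

Replace $\Lambda$ by a 1-net. Cover $\mathcal X$ by closed cells of diameter one, and keep a minimizer of $\rho$ in each. This leaves $e^{Cm\log m}$ indices and changes each expected optimal value by $O(\sqrt m)$. The function

$$f(x)=-\beta^{-1}\log\sum_i\Big(\sum_je^{\beta x_{ij}}\Big)^{-1}$$

is within $Cm\log m/\beta$ of $\min_i\max_jx_{ij}$, and the absolute values of its second derivatives sum to at most $4\beta$.

Condition on the columns in $J$, and apply (6) to the variables $v^T\bar Xu/\sqrt m$, treating the other terms as shifts. The gradient of $w\mapsto v^T\sigma(\bar Zw/\sqrt d)$ is $\bar Z^T(v\circ\sigma'(\bar Zw/\sqrt d))/\sqrt d$. It has norm at most $C\sqrt m$ and Lipschitz constant at most $C\|v\|_\infty\le Cm^{0.3}$. So each entry of $\Gamma$ has the form

$$\frac1m\sum_ju_ju_j'\,\ell(w_j),\qquad\ell\text{ is }Cm^{0.8}\text{-Lipschitz}.\tag{7}$$

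Since $\|u\circ u'\|\le Cm^{0.6}$, this is $Cm^{0.4}$-Lipschitz in $W$. The expected maximum in (6) is therefore at most $Cm^{0.9}\sqrt{\log m}$. Taking $\beta=m^{0.05}$, we may replace the columns off $J$ by $\mathcal N(0,\bar K)$ columns at cost $O(m^{0.95}\log m)$.

Now apply (5), in which the term with $g_0$ contributes $O(\sqrt m)$. This gives the first claim. In the convex case, exchange min and max in the Gaussian problem by Sion's theorem, discretize, apply (5) to the negated objective, and use $\max\min\le\min\max$. ∎

For fixed $\theta$, the vector $\xi(\theta)$ is a centered $C$-Lipschitz function of Gaussian variables. Its covariance is $\|\theta\|^2\bar K/m$, whatever $J$ is.

## Appendix B: The Scalar Problem

The Poincaré inequality gives $\|K\|\le C\|Z\|^2/d$, so $\|K\|$ has bounded moments. W.h.p. $\|K\|\le C$ and $\operatorname{tr}K\ge cn$, so at least $cn$ eigenvalues lie in $[c,C]$. By A3, $\mathbb E[y^TBy\mid Z]\ge c\operatorname{tr}B$ for every $B\succeq0$ depending on $Z$. These facts give the bounds on $N,p,q,p-q$ stated in Section 4.2, and also $N+q\le C/\nu^2$.

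Next, let $\mathcal T=\sum_i\sigma_{z_i}\otimes\sigma_{z_i}$ act on $L^2(w)$. Its norm is $\|K\|$, and $\sigma_z-\sum_i\pi_i(z)\sigma_{z_i}=\nu(\mathcal T+\nu)^{-1}\sigma_z$. The squared norm of this function lies between $\nu^2(\nu+\|K\|)^{-2}k(z,z)$ and $k(z,z)$. This gives the bounds on $V$.

For random vectors, write $\langle x,x'\rangle=\mathbb Ex^Tx'/m$, with norm $\|\cdot\|_{\mathcal H}$. For $a',b'\ge0$, put

$$\psi(a',b',\nu')=\frac{\nu'}2\big(Y(\nu')+a'^2p(\nu')-b'^2\big).$$

Its derivative in $\nu'$ is $(N(\nu')+a'^2q(\nu')-b'^2)/2$, which is strictly decreasing. With $\xi=K^{1/2}h$, maximizing a quadratic gives

$$\psi(a',b',\nu')=\sup_v\Big\{\langle v,y-a'\xi\rangle-\tfrac12\|v\|_{\mathcal H}^2-\frac{\langle v,Kv\rangle}{2\nu'}-\frac{\nu'b'^2}2\Big\}.\tag{8}$$

Consequently,

$$\Psi(a',b'):=\sup_{\nu'>0}\psi=\sup_v\big\{\langle v,y-a'\xi\rangle-\tfrac12\|v\|_{\mathcal H}^2-b'\|K^{1/2}v\|_{\mathcal H}\big\}.\tag{9}$$

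So $\Psi$ is convex, lower semicontinuous and nondecreasing in $a'$.

*Proof of Lemma 1.* On square-integrable $\theta=\theta(g)$ with $\langle g,\theta\rangle\ge0$, consider the convex lower semicontinuous functional

$$\mathcal F(\theta)=\Psi(a',b')+\mathbb Er(\theta)/m,\qquad a'=\|\theta\|_{\mathcal H},\quad b'=\langle g,\theta\rangle .$$

For every $L>0$,

$$b'\le L\,\mathbb E\|\theta\|_1/m+a'\big(\mathbb EG^2\mathbf 1_{|G|>L}\big)^{1/2}.\tag{10}$$

If $\mathcal F(\theta)\le\mathcal F(0)\le C$, then A1 and Jensen's inequality bound $\mathbb E\|\theta\|_1/m$. Since $2\Psi\ge a'^2p(1)-b'^2$, (10) with large $L$ gives $a'\le C$. Hence a minimizer $\theta_0$ exists, with parameters $b\le a\le C$.

We next show $b\ge c$. By (9), $\Psi\le\frac12\|y-a'\xi-K^{1/2}x\|^2_{\mathcal H}$ whenever $\|x\|_{\mathcal H}\le b'$. Taking $x$ proportional to $K^{1/2}y$, and taking $v=y$ in (9), we get

$$-Cb'\le\Psi(a',b')-\mathcal F(0)\le-cb'+C(a'^2+b'^2).$$

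The choice $\theta_j=\delta\mathbf 1_{g_j>L}$ has $b'=\delta\phi(L)$, $a'\le\delta$ and penalty term at most $C\delta\phi(L)/L$. Taking $L$ large and then $\delta$ small gives $\min\mathcal F\le\mathcal F(0)-c$, so $b\ge c$. By (10) and A1, it follows that $\mathbb Er(\theta_0)/m\ge c$.

Extend $\psi(a,b,\cdot)$ continuously to $0$. It has a unique maximizer $\nu$, and $\nu\le C$ because $b\ge c$. By Danskin's theorem, $\nabla\Psi(a,b)=(\nu pa,-\nu b)$. Optimality of $\theta_0$ therefore means that, for all $\theta(g)$,

$$\mathbb Er(\theta)/m\ge\mathbb Er(\theta_0)/m+\nu\langle bg-p\theta_0,\theta-\theta_0\rangle.\tag{11}$$

Taking $\theta=0$ gives $\nu(b^2-pa^2)\ge c$, so $\nu\ge c$. Stationarity in $\nu$ is the second equation of (2). Finally, (11) identifies $\theta_0$ as the proximal point with $\tau=b/p$. ∎

From now on $r$ is admissible, and (11) holds by the definition of $\theta_0$. Put $\psi_0=\psi(a,b,\nu)$, $\rho_0=\mathbb Er(\theta_0)/m\le C$ and $F_0=\psi_0+\rho_0$. Fix a constant $A\ge a+1$.

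**Lemma 3.** *There is a fixed compact interval $I\subset(0,\infty)$ containing $\nu$ with the following property. If $\theta(g)$ has $a'=\|\theta\|_{\mathcal H}\le A$ and $b'=\langle g,\theta\rangle\ge0$, then some $\nu'\in I$ satisfies*

$$\psi(a',b',\nu')+\mathbb Er(\theta)/m\ge F_0+c\|\theta-\theta_0\|_{\mathcal H}^2 .$$

*Proof.* Let $\mathcal L=\nu pa(a'-a)-\nu b(b'-b)$. At $v=\nu(K+\nu)^{-1}(x_1y-x_2\xi)$, the objective in (9) equals

$$\nu\Big[x_1Y+x_2a'p-\tfrac12x_1^2(Y-N)-\tfrac12x_2^2(p-q)-b'\sqrt{x_1^2N+x_2^2q}\Big].$$

By (2), at $(x_1,x_2)=(1,a)$ its value is $\psi_0+\mathcal L$ and its gradient is

$$\nu\big(-N(b'-b)/b,\ \ p(a'-a)-aq(b'-b)/b\big).$$

This gradient has norm between $c(|a'-a|+|b'-b|)$ and $C$, and the Hessian is bounded near $(1,a)$. A short gradient step thus gains $c[(a'-a)^2+(b'-b)^2]$. Using the resulting $v$ in (8), with $\nu'=\|K^{1/2}v\|_{\mathcal H}/b'$, gives

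$$\psi(a',b',\nu')\ge\psi_0+\mathcal L+c\big[(a'-a)^2+(b'-b)^2\big].\tag{12}$$

This $\nu'$ lies in a fixed compact interval if $b'$ is at least a constant $b_0$. If $b'<b_0$, apply (12) at $(a',b_0)$ and use that $\psi$ decreases in $b'$. For small $b_0$, the change in $\mathcal L$ is absorbed by the quadratic term, so (12) persists with a smaller $c$.

Inequality (11) can be rewritten as

$$\mathbb Er(\theta)/m\ge\rho_0-\mathcal L+\tfrac12\nu p\big[\|\theta-\theta_0\|_{\mathcal H}^2-(a'-a)^2\big],$$

where the bracket is nonnegative. Adding (12) proves the lemma. ∎

## Appendix C: Proof of Theorem 2

The matrix $S_\nu=(\mathrm{Id}+\bar KD/\nu)^{-1}$ maps labels to kernel ridge residuals on all $2n$ samples. Its norm is bounded w.h.p. For symmetric $B$, define

$$T_B(\nu,a)=\tfrac1m\big[(S_\nu\bar y)^TBS_\nu\bar y+a^2\operatorname{tr}(S_\nu^TBS_\nu\bar K)\big].$$

**Lemma 4.** *The following hold.*

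1. *For deterministic $\nu'\in I$, the random quantities whose means define $Y,N,p,q$ are $\simeq$ their means. Also $S_{\nu'}\bar y\in\frac12\Omega$ w.h.p., and $\frac mnT_{\mathrm{Id}-D}(\nu,a)\simeq R+a^2V$.*
2. *Let $\Theta$ be a deterministic compact convex subset of $\{\|\theta\|\le A\sqrt m\}$ containing $0$. A minimizer $\theta$ of $F$ on $\Theta$ satisfies $e(\theta)\in\Omega$ w.h.p., and its mean squared test residual is $\simeq$ its generalization error.*

*Proof.* (1) The kernel predictor is $z\mapsto\mathbb E_w[\sigma_z(w)\ell(w)]$ for a function $\ell$ with $\mathbb E\ell^2=y^TK(K+\nu')^{-2}y\le C\|y\|^2$. It is therefore odd and $C\|y\|/\sqrt d$-Lipschitz. So its residual at a fresh sample has a bounded fourth moment. This proves the last claim by Chebyshev's inequality.

Let $\epsilon_i$ be the residual at training sample $i$ when that sample is left out. There is a Schur complement $\varsigma_i\ge\nu'$ such that $(S_{\nu'}\bar y)_i=\nu'\epsilon_i/\varsigma_i$, and deleting the sample changes $y^T(K+\nu')^{-1}y$ by $\epsilon_i^2/\varsigma_i$. Markov's inequality and a union bound give the $\ell_\infty$ estimate.

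By interlacing, deletion changes $\operatorname{tr}K(K+\nu')^{-1}$ by at most one. The Efron–Stein inequality now gives concentration for $Y$ and $p$. For $N=(\nu Y)'$ and $q=(\nu p)'$ it follows by finite differences, since the second derivatives are at most $C(1+\|y\|^2/m)$.

(2) On the event $\|W\|\le C\sqrt d$, each $f(\cdot\,;\theta)$ with $\theta\in\Theta$ is odd and $C$-Lipschitz. Residuals at fresh samples again have bounded fourth moments. If $\theta^{(i)}$ minimizes the objective without sample $i$, comparing the two objectives gives $|e_i(\theta)|\le|e_i(\theta^{(i)})|$. Conclude as in (1). ∎

**Lemma 5 (lower bound).** *Fix $\varepsilon>0$. Let $\Theta\subset\{\|\theta\|\le A\sqrt m\}$ be deterministic, compact and nonempty, with $|\|\theta\|/\sqrt m-a'|\le\varepsilon$ on $\Theta$. Let $b'=\mathbb E\max_\Theta g^T\theta/m$. Let $\nu'\in I$ be deterministic, let $B$ depend only on the data with $\|B\|\le1$, and let $|t|$ be at most a small constant. Then w.h.p. every $\theta\in\Theta$ with $e=e(\theta)\in\Omega$ satisfies*

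$$\frac{e^TDe}{2m}+t\,\frac{e^TBe}m\ge\psi(a',b',\nu')+t\,T_B(\nu',a')-C(\varepsilon+t^2).$$

*Proof.* Condition on data for which the estimates of Appendix A and Lemma 4(1) hold. For $\theta\in\Theta$, let $J=\{j:|\theta_j|>m^{0.1}\}$, so that $|J|\le A^2m^{0.8}$. Round $\theta_J$ toward zero to multiples of $m^{-1/2}$, and shrink $u$ until $\|u\|$ is an integer. This moves $\theta$ by at most $2$. The rounded vectors fall into $e^{o(m)}$ classes, on each of which $J$, $\theta_J$ and $\|u\|$ are constant.

For each class, apply Lemma 2 with $\mathcal X$ equal to its closure times $\Omega$, with $\Lambda=3\Omega$, $\rho=0$ and

$$\chi(e,v)=v^T(\bar y-e)+\tfrac12e^TDe+t\,e^TBe .$$

Evaluating $M$ at the rounded vector and $e(\theta)$ shows that the left side of the lemma is at least $M/m-o(1)$. By concentration and a union bound, it suffices to bound $\mathbb EM'$ from below.

On a class, $\xi=\xi(\theta)$ is a single random vector with covariance $(a'^2+O(\varepsilon))\bar K$. Let $\beta=\max g^Tu/m$ over the class. Then $0\le\mathbb E\beta\le b'+o(1)$ and $\operatorname{Var}\beta=O(1/m)$. Moreover,

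$$-\|\bar K^{1/2}v\|\,g^Tu/\sqrt m\ge-\frac{v^T\bar Kv}{2\nu'}-\frac{\nu'm\beta^2}2 .$$

Put $x=\bar y-\xi$, $e_*=S_{\nu'}x$ and $v_*=De_*$, so that $x-e_*=\bar Kv_*/\nu'$. By Gaussian concentration, $e_*\in\Omega$ with probability $1-o(1)$.

On that event, given $e\in\Omega$, let $\Delta=e-e_*$ and choose $v=v_*-\delta\Delta\in3\Omega$, where $\delta=\min(1,\nu'/\|\bar K\|)$. Expanding gives

$$v^T(x-e)-\frac{v^T\bar Kv}{2\nu'}+\frac{e^TDe}2=\frac{v_*^Tx}2+\delta\|\Delta\|^2-\frac{\delta^2\Delta^T\bar K\Delta}{2\nu'}+\frac{\Delta^TD\Delta}2\ge\frac{v_*^Tx}2+\frac\delta2\|\Delta\|^2 .$$

For $|t|\le\delta/4$, we also have $\frac\delta2\|\Delta\|^2+te^TBe\ge te_*^TBe_*-4t^2\|e_*\|^2/\delta$. Hence

$$M'\ge\tfrac12x^TDS_{\nu'}x+t\,e_*^TBe_*-\tfrac12\nu'm\beta^2-Ct^2m .$$

The right side has $L^2$ norm $O(m)$. Off the event, the choice $v=0$ gives $M'\ge-Cm$. So we may take expectations at cost $o(m)$. They involve only the mean and covariance of $\xi$, and Lemma 4(1) gives the claim. ∎

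**Lemma 6 (upper bound).** *For every $\varepsilon>0$, w.h.p. $\min_{\|\theta\|\le A\sqrt m}F\le F_0+\varepsilon$.*

*Proof.* Let $J=\{j:|\mathbb E\theta_{0,j}|>m^{0.1}\}$, which has size $O(m^{0.8})$. Let $\Theta=\{\|\theta\|\le A\sqrt m,\ \|u\|_\infty\le2m^{0.1}\}$. Since $\theta_0$ is $\tau$-Lipschitz in $g$, it lies in $\Theta$ w.h.p.

Consider $v^Te(\theta)-\|v\|^2/2+r(\theta)$, for $\theta\in\Theta$ and $v=Dv$. By Lemma 4(2), it has w.h.p. a saddle point with $v\in D\Omega$. On that event $m\min_\Theta F$ equals the value $M$ of Lemma 2, with $\Lambda=D\Omega$, $\chi=v^T\bar y-\|v\|^2/2$ and $\rho=r$. It suffices to show $\mathbb EM'\le mF_0+o(m)$, conditionally on the data as before.

Evaluate $M'$ at $\theta_0$ if $\theta_0\in\Theta$, and at $0$ otherwise. The second case contributes $o(m)$. In the first, let $x$ be the training part of $\bar y-\xi(\theta_0)$, and let $x'=K^{1/2}(K+\nu)^{-1}x$. Since $v^TK^{1/2}x'\le\|K^{1/2}v\|\|x'\|$,

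$$M'\le\tfrac12\|x-K^{1/2}x'\|^2+C\sqrt m\,\Big|\|x'\|-\frac{g^Tu}{\sqrt m}\Big|+r(\theta_0).$$

By the Poincaré inequality and $|J|=o(m)$, both $\|\theta_0\|/\sqrt m-a$ and $g^Tu/m-b$ tend to zero in $L^2$. Given $g$, the norm $\|x'\|$ has variance $O(1)$, and its normalized second moment is $N+q\|\theta_0\|^2/m+o(1)\simeq b^2$. So the middle term has expectation $o(m)$. The first term has expectation at most $\frac{m\nu}2(Y-N+a^2(p-q))+o(m)=m\psi_0+o(m)$. ∎

*Proof of Theorem 2.* For now, let $\hat\theta$ minimize $F$ on the ball of radius $A\sqrt m$. W.h.p. $F(\hat\theta)\le F_0+\varepsilon$ and $e=e(\hat\theta)\in\Omega$. Consider the boundedly many nonempty cells

$$\Theta=\{\theta\in\mathcal B:\ i\varepsilon\le\|\theta\|/\sqrt m\le\min(A,(i+1)\varepsilon),\ \ r(\theta)/m\le j\varepsilon\},\qquad j\varepsilon\le F_0+1.$$

When $\hat\theta\in\mathcal B$, assign it to a cell containing it with $r(\hat\theta)/m\ge(j-1)\varepsilon$. For each cell, let $\theta_\Theta(g)$ maximize $g^T\theta$ on $\Theta$. Apply Lemma 3 to $\theta_\Theta$, and then Lemma 5 with $t=0$. W.h.p. the assigned cell satisfies

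$$F_0+\varepsilon\ge F(\hat\theta)\ge F_0+c\|\theta_\Theta-\theta_0\|_{\mathcal H}^2-C\varepsilon .$$

Thus $\|\theta_\Theta-\theta_0\|_{\mathcal H}\le C\sqrt\varepsilon$. Since $\theta_\Theta\in\mathcal B$ and $\varepsilon$ is arbitrary, this proves part 2 for the constrained minimizer.

Now take $\mathcal B=\mathbb R^m$. The assigned cell has $|a'-a|+|b'-b|\le C\sqrt\varepsilon$, so $\|\hat\theta\|/\sqrt m\simeq a\le A-1$. This applies in particular to a constrained minimizer of largest norm. By convexity, the constrained and unconstrained minimizers therefore coincide w.h.p.

By (11), $j\varepsilon\ge\mathbb Er(\theta_\Theta)/m\ge\rho_0-C\sqrt\varepsilon$, and hence $e^TDe/2m\le\psi_0+C\sqrt\varepsilon$. Lemma 5 with $\nu'=\nu$ and $t=\pm\varepsilon^{1/4}$ then gives $|e^TBe/m-T_B(\nu,a)|\le C\varepsilon^{1/4}$. So $e^TBe/m\simeq T_B(\nu,a)$. The choices $B=D$ and $B=\mathrm{Id}-D$, with Lemma 4, give the two errors. ∎

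Taking $B$ proportional to $D\bar KD$ shows in addition that the training residual $\hat e$ satisfies

$$\hat e^TK\hat e/m\simeq\nu^2(N+a^2q)=\nu^2b^2.\tag{13}$$

## Appendix D: Proofs of Theorems 4 and 5

**Lemma 7 (extremal inequality).** *Let $\eta:\mathbb R^m\to\mathbb R^m$ be Lipschitz, with each $\eta_j$ nondecreasing and 1-Lipschitz in $x_j$. Suppose $\mathbb E\|\eta(g)\|_0\le sm$ with $s<1$, and let $p=\mathbb Eg^T\eta(g)/m>0$. Then $p\le s$ and $\mathbb E\|\eta(g)\|^2/m\ge p^2/\kappa_*(s,p)$.*

*Proof.* Integration by parts gives $\mathbb Eg_j\eta_j=\mathbb E\partial_j\eta_j\le\mathbb P(\eta_j\ne0)$, so $p\le s$. Take $\alpha,\gamma$ as in Section 4.5. For $t=Q(x)\in[0,1]$, define

$$U(t)=\mathbb E\max_{0\le u\le(G-x)_+}(2\gamma Gu-u^2).$$

For $x\le0$, $U=\gamma^2/2$. For $x>0$, the maximizer on $\{G>x\}$ is $\min(G-x,\gamma G)$, and the derivative in $x$ is $-2\mathbb E[(x-(1-\gamma)G)_+\mathbf 1_{G>x}]$. Dividing by $-\phi(x)$ and substituting $G=x+v/x$ gives

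$$U'(t)=2\int_0^\infty\Big(\gamma-\frac{(1-\gamma)v}{x^2}\Big)_+e^{-v-v^2/(2x^2)}\,dv .$$

This is nonnegative and increasing in $x$. Hence $U$ is nondecreasing and concave in $t$.

Condition on all coordinates except $g_j$. The set $\{\eta_j>0\}$ is a half-line $(x,\infty)$, with $x\in[-\infty,\infty]$, and on it $\eta_j\le g_j-x$. Its contribution to the conditional mean of $2\gamma g_j\eta_j-\eta_j^2$ is therefore at most $U$ evaluated at its probability. The same holds for $\{\eta_j<0\}$. Apply Jensen's inequality over the two signs, the conditioning and the index $j$:

$$2\gamma p-\mathbb E\|\eta\|^2/m\le2U(s/2)=2\gamma p-\mathbb E\,\eta_{\alpha,\gamma}(G)^2 .\qquad∎$$

For the two explicit penalties, put $\alpha=\lambda/(\nu p\tau)$ and $\gamma=(1+\mu/(\nu p))^{-1}$. Solving the scalar optimality condition gives

$$\theta_{0,j}=\tau\gamma\,\eta_{\alpha,1}(g_j)\ \text{ for }r_{EN},\qquad\theta_{0,j}=\tau\,\eta_{\alpha,\gamma}(g_j)\ \text{ for }r_{RH}.\tag{14}$$

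**Lemma 8 (exact zeros).** *For $r_{EN}$ and $r_{RH}$ with $\lambda\in[c,C]$ and $\mu\in[0,C]$, we have $\|\hat\theta\|_0/m\simeq s:=2Q(\lambda/(\nu b))$.*

*Proof.* Fix $\delta>0$. By (14), each $|\theta_{0,j}|$ exceeds a small constant with probability at least $s-\delta/2$. So the expected squared distance from $\theta_0$ to the $(s-\delta)m$-sparse vectors is at least $cm$. Theorem 2(2), applied along subsequences, gives $\|\hat\theta\|_0\ge(s-\delta)m$ w.h.p.

For the other direction, let $e'$ be the training residual when neuron $j$ is removed. It is independent of $w_j$, and $\|e'\|\le\|y\|$. Let $\zeta=X_j^Te'/\sqrt m$, where $X_j$ is column $j$; this variable is bounded in probability. Expand the loss around the reduced solution, and use its optimality condition and the fact that the scalar penalty is at least $\lambda|\theta_j|$. This gives

$$\tfrac12\|\hat e-e'\|^2\le|\hat\theta_j|\,(|\zeta|-\lambda).$$

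So $\hat\theta_j\ne0$ forces $|\zeta|\ge\lambda$. Also $\|\hat e-e'\|=O_P(m^{1/4})$. Hence $\|e'\|_\infty\le2m^{0.3}$ w.h.p., and $e'^TKe'/m\simeq\nu^2b^2$ by (13).

As in (7), the kernel $\Gamma$ of $\zeta$ has conditional variance $O(m^{-0.4})$. By (6), $\zeta/(\nu b)$ is asymptotically standard normal. The law of $\zeta$ does not depend on $j$, so $\mathbb E\|\hat\theta\|_0/m\le s+o(1)$. Together with the lower bound, this proves the claim. ∎

*Proof of Theorem 4.* (1) By Theorem 2(2), the expected squared distance from $\theta_0$ to the $sm$-sparse vectors is at most $\delta_mm$, for some positive $\delta_m\to0$. Let $\eta(g)$ be $\theta_0/\tau$, soft thresholded at level $\delta_m^{1/4}$. Then

$$\mathbb E\|\eta\|_0/m\le s+o(1),\qquad\mathbb Eg^T\eta/m=p+o(1),\qquad\mathbb E\|\eta\|^2/m=p^2/\kappa+o(1).$$

Proximal maps are monotone and nonexpansive, so Lemma 7 applies to $\eta$. By continuity of $\kappa_*$, we get $p\le s+o(1)$ and $\kappa\le\kappa_*(\max(s,p),p)+o(1)$. Theorem 2 finishes the argument, since $\mathcal R$ decreases in $\kappa$.

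(2) We have $\mathbb E\eta_{\alpha,\gamma}^2\le\mathbb EG\eta_{\alpha,\gamma}=p\le\gamma$. So $\kappa_*\ge p$, and the parameters $\lambda,\mu$ are in the range of Lemma 8. Choose $\tau$ with $(\tau p)^2=\kappa_*N/(\kappa_*-q)$. By (14), $(\nu,\tau)$ solves (2) with $\kappa=\kappa_*$. Apply Theorem 2 and Lemma 8. ∎

*Properties of $\kappa_*$.* At $p=s$ we have $\gamma=1$, which gives $\kappa_1(s)$. As $p\to0$, $\eta_{\alpha,\gamma}(G)/\gamma\to G\mathbf 1_{|G|>\alpha}$ in $L^2$, which gives $\kappa_0(s)$.

For $p'<p$, the map $(p'/p)\eta_{\alpha,\gamma}$ is a competitor in Lemma 7 at $(s,p')$, and its squared correlation is $\kappa_*(s,p)$. Its slope just beyond $\alpha$ is less than one, so it differs from the unique pointwise maximizer in the definition of $U(s/2)$. Hence $\kappa_*(s,p')>\kappa_*(s,p)$.

As $s\to0$, we have $\alpha^2\sim2\log(1/s)$. Conditionally on $|G|>\alpha$, the variable $\alpha(|G|-\alpha)$ converges with all moments to a standard exponential variable $E$. For $\gamma=t/\alpha^2$, $\alpha|\eta_{\alpha,\gamma}(G)|$ converges in the same sense to $\min(E,t)$. Thus

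$$p/s\to1-e^{-t},\qquad\mathbb E\eta_{\alpha,\gamma}^2\sim\frac{2s}{\alpha^2}\big(1-(1+t)e^{-t}\big).$$

Setting $x=1-e^{-t}$ and using monotonicity in $p$ proves (4) for $x<1$. The case $x=1$ is the same computation with $\gamma=1$.

*Proof of Theorem 5.* Part 1 follows from Lemma 8 and (14), because $\kappa$ is unchanged by rescaling $\theta_0$.

By (2) and (14), $p=s/(1+\mu/(\nu p))$. If $\mu\ge c$, then $p\le(1-c)s$. Strict monotonicity and compactness give $\kappa_*(s,p)\ge\kappa_1(s)+c$. Part 2 follows from Theorem 4(2), since $NV\ge c$ w.h.p.

For part 3, let $s'=(\frac12+\varepsilon)s$, and choose $x$ with $(\frac12+\varepsilon)H(x)>1$. If $\delta\le x/2$, then $p\le n/m\le xs'$. For sufficiently small $\delta$, monotonicity and (4) give

$$\kappa_*(s',p)\ge\kappa_*(s',xs')>\kappa_1(s).$$

Apply Theorem 4(2) at $(\nu,s')$. ∎
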